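# Certifying Property-Graph Pipelines with Intermediate Shape Schemas: Decidable for Two Filters, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape inference treats a pipeline of property-graph queries one query at a time, handing the schema inferred for each stage to the next. We ask which shapes can be established in this way if every stage is analysed exactly and any finite schema may be handed on. We use the shape language sProGS and a conjunctive fragment of G-CORE. For pipelines of *filters*, queries that create neither nodes nor edges, it is decidable whether all final results satisfy a shape. We show that it is undecidable whether intermediate schemas can certify this. The result holds for a fixed input schema, three fixed relabelling queries, and shapes that are known to be correct and mention one node identifier. It persists when the intermediate schemas may count edges or use fixed-point recursion. The reduction relies on the middle query removing labels. If the first query is a filter and the inner queries only add new labels, the problem is Tower-complete, and elementary for every fixed length. In particular, it is decidable for two stages whenever the first is a filter. This fails if the first query may create edges.

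## 1 Introduction

Queries in a language such as G-CORE [3] return property graphs, so they can be chained into pipelines. Seifer, Hernández, Lämmel and Staab [1] study which ProGS shapes [4] hold for the results of such a query, given shapes for its inputs. They give a sound test for one query and propose to handle pipelines by using the output shapes of each stage as the input shapes of the next.

This proposal can lose information in three places. The test may miss a valid shape, the finite set of candidate shapes may be too small, and shapes may be unable to express what the next stage needs to know. Better algorithms address the first two losses. The third belongs to the method itself.

We therefore ask: *given an input schema, a pipeline and a shape, do finite intermediate schemas exist that establish the shape stage by stage?* We call such schemas a *certificate*. They are the contracts that the owners of consecutive stages would have to agree on. A shape without a certificate is beyond every sound procedure that passes only shapes between stages.

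One might expect stagewise reasoning to be easier than reasoning about the whole pipeline. For queries that create no elements, the opposite is true. Correctness of the whole pipeline is decidable in elementary time, whatever its length, while the existence of a certificate is undecidable at length three.

### 1.1 Contributions

1. We exhibit a fixed input schema and three fixed relabelling queries for which certifiability of correct shapes is $\Sigma^0_1$-complete. The shapes mention one node identifier.
2. We show that undecidability persists for every language of intermediate schemas that extends sProGS and is invariant under fractional isomorphism.
3. We decide certifiability when the first query is a filter, the inner queries only add new labels, and the last query is arbitrary. This problem is Tower-complete.
4. We show that the condition on the first query cannot be dropped, even for two stages.

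### 1.2 Roadmap of the Paper

Section 2 fixes the languages, and Section 3 states the problem and the theorems. Section 4 constructs the undecidable pipeline, and Section 5 gives the decision procedure. Section 6 establishes the properties of both. Sections 7 and 8 cover related work and open questions. The appendix contains all proofs not given in full in the body.

## 2 Foundations

### 2.1 Property Graphs and Shapes

The *elements* of a property graph are its nodes and edges. Each edge has one source and one target. Each element has an identifier, a set of labels and a set of key-value pairs. Labels, keys and values come from a finite vocabulary that is part of the problem instance, and identifiers come from an infinite set. Graphs are finite unless we call them *unrestricted*.

**Definition 1 (sProGS [1]).** Node and edge constraints are given by

$$\phi_N ::= \top \mid d \mid \ell \mid \exists k.(=v) \mid \exists k.\top \mid \neg\phi_N \mid \phi_N\wedge\phi_N \mid \exists^{\rightarrow}\phi_E \mid \exists^{\leftarrow}\phi_E$$

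$$\phi_E ::= \top \mid d \mid \ell \mid \exists k.(=v) \mid \exists k.\top \mid \neg\phi_E \mid \phi_E\wedge\phi_E \mid {\Rightarrow}\phi_N \mid {\Leftarrow}\phi_N .$$

The atoms test identifiers, labels and properties. The operators $\exists^{\rightarrow}$ and $\exists^{\leftarrow}$ ask for an outgoing or incoming edge, and $\Rightarrow$ and $\Leftarrow$ move to the target or source of an edge. A *shape* $\langle c,\phi\rangle$, where $c$ is an identifier, label or key, holds if every element of the graph that has $c$ satisfies $\phi$. A *schema* is a finite set of shapes.

We write $\Diamond_r\phi$ for $\exists^{\rightarrow}(r\wedge{\Rightarrow}\phi)$. The schema $\mathrm{No}(\Lambda)=\{\langle\ell,\neg\top\rangle\mid\ell\in\Lambda\}$ forbids the labels in $\Lambda$.

### 2.2 Queries

We use the Simple G-CORE Queries of [1]. The *pattern* of a query is a nonempty conjunction of node and edge atoms with positive tests on labels and properties. Matches need not be injective.

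The *template* consists of node and edge components, each with clauses that set or remove labels and properties. Whatever a component does not change, it copies. A matched edge keeps its endpoints. A template variable that the pattern does not bind receives a fresh element for each match, with an identifier that no shape under consideration mentions. The result $q(G)$ is the union over all components and matches.

**Definition 2 (Filters, Relabellings, Annotators).** A *filter* is a query whose template variables are all bound by its pattern.

A *relabelling* is a filter specified by rules $\ell(x)\leftarrow P$, where $x$ is a variable of the pattern $P$, and by a set $R$ of node labels that are not heads of rules. Its pattern is the disjoint union of an unconstrained node, an unconstrained edge and all rule bodies. Its template copies that node and that edge and sets each head $\ell$ on its variable $x$. Every node component removes the labels in $R$.

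An *annotator* is a relabelling with $R=\emptyset$.

If $G$ has an edge and every body has a match, a relabelling returns $G$ with $R$ erased and the heads added where their bodies match. Otherwise it returns the empty graph, which satisfies all shapes. We write $\ell\leftarrow\mathrm{loop}(r)$ for the rule that sets $\ell$ on every node with an $r$-edge to itself.

### 2.3 Indistinguishable Graphs

Fix a finite set $D$ of identifiers. The *colour* of an element records its sort, labels and properties, and its identifier if that is in $D$. An element is *marked* if it has a label, a property or an identifier in $D$. A connected component is marked if it contains a marked element.

A *bisimulation* is a relation between elements of equal colour with two properties:

- Related edges have related sources and related targets.
- For related nodes, each outgoing (incoming) edge of either is related to an outgoing (incoming) edge of the other.

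Bisimilar elements, written $u\sim u'$, satisfy the same constraints with identifiers in $D$. The converse holds in $\omega$-saturated graphs [9, Section 2.6]. Two graphs are *bisimilar* if every element of either is bisimilar to an element of the other. Bisimilar elements lie in bisimilar components.

Two finite graphs are *fractionally isomorphic* if their nodes can be partitioned into corresponding classes of equal size as follows. All nodes in two corresponding classes have the same colour and, for each edge colour, the same numbers of edges to and from each class.

A schema language is *invariant* if each of its schemas defines a class closed under fractional isomorphism, for some finite $D$. The language sProGS is invariant. So are its extensions by counting incident edges and by least or greatest fixed points, since every node constraint then selects the same classes in both graphs.

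### 2.4 Unary Negation

We regard a graph as a structure on its elements. It has binary relations for source and target, and unary predicates for sorts, labels, key-value pairs and identifiers in $D$. Further unary predicates are allowed. *UN formulas* [6] are built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and negation of formulas with at most one free variable. Shapes are UN sentences.

The next two lemmas adapt standard facts and are proved in Appendix A.1.

**Lemma 3.** For a query $q$ and a shape $s$, one can compute in exponential time a UN sentence $\mathrm{pre}(q,s)$ that holds in an unrestricted graph $G$ if and only if $q(G)\models s$. If $q$ is a filter, membership in $q(G)$ and the unary predicates of $q(G)$ are defined in $G$ by UN formulas of polynomial size.

**Lemma 4.** A UN sentence that holds in an unrestricted graph holds in a finite one. Whether it does is decidable in elementary time.

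We write $M\models_q M'$ if $q(G)\models M'$ for all finite $G\models M$. By these lemmas, this relation is decidable for schemas, and it extends to unrestricted $G$.

## 3 Formalizing the Problem

**Definition 5 (Certificate).** A *pipeline* consists of an input schema $S$ and queries $q_1,\dots,q_n$ with $n\ge2$. A shape $s$ is *correct* if $q_n(\cdots q_1(G)\cdots)\models s$ for all $G\models S$. It is *certifiable* if there are schemas $M_1,\dots,M_{n-1}$, the *certificate*, such that

$$S\models_{q_1}M_1,\qquad M_1\models_{q_2}M_2,\qquad\dots,\qquad M_{n-1}\models_{q_n}\{s\}.$$

Certifiable shapes are correct, and they are recursively enumerable. If $q_1,\dots,q_{n-1}$ are filters, correctness is decidable in elementary time: pull $\mathrm{pre}(q_n,s)$ back through the filters by Lemma 3 and apply Lemma 4.

Let $D$ be the set of identifiers in $S$ and $s$. A certificate needs no others. To remove them, replace them by $\neg\top$ in constraints and drop the shapes that target them. A graph satisfies the new schema exactly when it satisfies the old one after its identifiers outside $D$ have been renamed to unmentioned ones. Queries commute with renaming, so the result is again a certificate.

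**Example 6.** Let $S=\mathrm{No}(\{V,W\})$, and let $q_1$ and $q_2$ be the annotators $V\leftarrow\mathrm{loop}(r)$ and $W\leftarrow\mathrm{loop}(r)$. The shape $\langle V,W\rangle$ is correct. Any $M_1$ must accept a single $V$-node with an $r$-loop. It then also accepts the bisimilar graph obtained by adding an $r$-cycle of two $V$-nodes. On that graph the result of $q_2$ violates the shape, so there is no certificate.

**Definition 7 (Cumulative Pipeline).** A pipeline is *cumulative* if $q_1$ is a filter and each $q_t$ with $1<t<n$ is an annotator whose set $\Lambda_t$ of heads is new. This means that $\mathrm{No}(\Lambda_t)\subseteq S$ and no earlier query sets a label in $\Lambda_t$. The last query is arbitrary.

Every two-stage pipeline that starts with a filter is cumulative.

**Theorem 8.** There are a schema $S$, annotators $q_1,q_3$, a relabelling $q_2$ and a computable sequence of correct shapes $s_k$ such that $\{k\mid s_k\text{ is certifiable}\}$ is $\Sigma^0_1$-complete. The schema and the shapes mention a single node identifier. The set remains undecidable if $M_1,M_2$ may be taken from any invariant language that extends sProGS.

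Consequently, no computable function of $k$ bounds the size of a smallest certificate. Deleting the remove clauses from $q_2$ makes this pipeline cumulative, so that the next theorem applies.

**Theorem 9.** For cumulative pipelines, certifiability is Tower-complete under elementary reductions. It is decidable in elementary time for each fixed length. Hardness holds already for pipelines of annotators and correct shapes.

## 4 A Pipeline of Three Queries

A schema cannot say that a node has a $v$-loop. It can say that the node has a $v$-successor with the same visible behaviour, to any fixed depth. We use this at both interfaces of the pipeline, with different labels visible at each. Alternating between the two resulting notions of sameness produces a grid.

Let $I_0$ and $I_1$ be the sets of those $k$ for which program $k$ returns $0$ and $1$, respectively, on input $k$. They are effectively inseparable [10]. Hence a set that contains $I_0$ and misses $I_1$ is undecidable, and it is $\Sigma^0_1$-complete if it is recursively enumerable.

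Suppose that some pairs of three-letter words are declared *legal*. For words of equal length at least three, possibly infinite, write $\rho\prec\rho'$ if all aligned three-letter factors form legal pairs. The following is the usual tableau encoding of a Turing machine (Appendix A.2).

**Lemma 10.** There are a finite alphabet $\Delta$ whose letters have *phases* in $\mathbb Z_4$, a set of legal pairs, and computable words $\gamma_k$ of phase $0$ with these properties.

1. If $\rho\prec\rho'$, then $\rho$ has a constant phase $i$ and $\rho'$ has constant phase $i+1$.
2. If $k\in I_0$, then for some $L\ge\max(3,|\gamma_k|)$ there is no infinite chain $\rho_0\prec\rho_1\prec\cdots$ in $\Delta^L$ with $\gamma_k$ a prefix of $\rho_0$.
3. If $k\in I_1$, there are $m$, a positive multiple $p$ of $4$, and infinite words $\rho_j$ for $j\in\mathbb Z_p$ with $\rho_j\prec\rho_{j+1}$. Each is constant from position $m$ on, and $\gamma_k$ is a prefix of $\rho_0$.

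We use the letters as node labels and call them *odd* or *even* according to their phase. An odd word $\alpha$ and an even word $\beta$ are *adjacent* if $\alpha\prec\beta$ or $\beta\prec\alpha$. The phases determine the direction. Two words are therefore adjacent as soon as all their aligned three-letter factors are.

We use a node identifier $o$ and the abbreviations

$$\mathrm{Some}\,\phi=\Diamond_{\mathit{hub}}(\mathit{Cell}\wedge\phi),\qquad \mathrm{All}\,\phi=\neg\,\mathrm{Some}\,\neg\phi,$$

$$\mathrm{Row}_{a}=a,\qquad \mathrm{Row}_{a\rho}=a\wedge\Diamond_r\mathrm{Row}_\rho .$$

A node labelled $\mathit{Cell}$ is a *cell*.

**Definition 11 (The Pipeline).** The schema $S_0$ requires of every cell that

- it has a $\mathit{hub}$-edge from $o$, exactly one odd letter, and an $r$-successor;
- its $r$-, $v$- and $w$-successors are cells;
- the odd letter of each $w$-successor differs in phase from its own.

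The schema $S$ extends $S_0$ by forbidding $V$, $W$, $\mathit{Bad}$ and all even letters. The queries are as follows.

- $q_1$ is the annotator $V\leftarrow\mathrm{loop}(v)$.
- $q_2$ removes all odd letters and has a rule $b\leftarrow\mathrm{loop}(g_b)$ for each even letter $b$. For each odd word $a_0a_1a_2$ and even word $b_0b_1b_2$ that are not adjacent, it also has a rule with head $\mathit{Bad}(x_0)$. The body is an $r$-path $x_0,x_1,x_2$ in which $x_i$ has the label $a_i$ and a $g_{b_i}$-loop.
- $q_3$ is the annotator $W\leftarrow\mathrm{loop}(w)$.

Let $\mathrm{Good}=\mathrm{All}(V\wedge\neg\mathit{Bad}\wedge\eta)$. Here $\eta$ says that the node has exactly one even letter and that no $v$-successor has an even letter of the same phase. Finally,

$$s_k=\langle o,\ \neg(\mathrm{Good}\wedge\mathrm{All}\,W\wedge\mathrm{Some}\,\mathrm{Row}_{\gamma_k})\rangle .$$

## 5 Deciding Cumulative Pipelines

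The procedure looks for a run as in Example 6, where the graph may be exchanged for a bisimilar one between stages. It describes the exchanged components by graphs of bounded size.

**Definition 12 (Outlines).** Fix a number $b$. An *outline* is a connected coloured graph with at most $b$ nodes in which no two edges share colour, source and target. Identifiers are treated as ordinary labels here.

Let $\mathcal K_0$ be the class of unrestricted models of $S$. For $1\le t<n$:

- $\mathcal N_t$ consists of the outlines that are bisimilar to a component of $q_t(A)$ for some $A\in\mathcal K_{t-1}$;
- $\mathcal K_t$ consists of the unrestricted graphs in which every marked component is bisimilar to a member of $\mathcal N_t$.

Appendix A.3 supplies a number $e$ that is elementary in the size of the instance. With $k'=e\cdot2^{e+k}$, put $b_1(k)=k'$ and $b_t(k)=k'\cdot b_{t-1}(k')$.

> **Algorithm 1.** Input: a cumulative pipeline and a shape $s$.
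> 1. Set $b=b_{n-1}(e)$.
> 2. Compute $\mathcal N_1,\dots,\mathcal N_{n-1}$ in this order, up to isomorphism.
> 3. Answer NO if some graph in $\mathcal K_{n-1}$ violates $\mathrm{pre}(q_n,s)$, and YES otherwise.

Steps 2 and 3 are effective. A bisimulation with a given finite graph can be recorded by one unary predicate $Z_c$ for each element $c$ of that graph. The bisimulation conditions then have the form $\forall x\,(Z_c(x)\to\theta_c(x))$ with $\theta_c$ a UN formula. By Lemma 3, this also works for the result of a filter. It is likewise a UN property that some element, or every marked element, lies in some $Z_c$. Each test is therefore an instance of Lemma 4.

## 6 Metatheory

We begin with the pipeline of Definition 11. Every $s_k$ is correct. Indeed, $S_0$ excludes $w$-loops at cells, so no cell of a final result has the label $W$.

**Proposition 13.** If $k\in I_0$, then $s_k$ is certifiable.

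*Proof.* Take $L$ from Lemma 10(2). Let $\alpha$ range over the odd words and $\beta,\beta'$ over the even words of length $L$.

The schema $M_1$ consists of $S$ without the prohibition of $V$, together with all shapes

$$\langle \mathit{Cell},\ V\wedge\mathrm{Row}_\alpha\to\Diamond_v\mathrm{Row}_\alpha\rangle. \tag{1}$$

The schema $M_2$ consists of $\mathrm{No}(\{W\})$ and the shapes with target $o$ and constraints

$$\mathrm{Good}\wedge\mathrm{Some}\,\mathrm{Row}_{\gamma_k}\ \to\bigvee_{\beta\text{ extends }\gamma_k}\mathrm{Some}\,\mathrm{Row}_\beta, \tag{2}$$

$$\mathrm{Good}\wedge\mathrm{Some}(\mathrm{Row}_\beta\wedge\Diamond_w\mathrm{Row}_\beta)\ \to\bigvee_{\beta\prec\alpha\prec\beta'}\mathrm{Some}\,\mathrm{Row}_{\beta'}\qquad\text{for each }\beta. \tag{3}$$

*First stage.* A node with $V$ in the result has a $v$-loop, which gives (1). The other shapes of $M_1$ do not mention $V$ and are preserved.

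*Second stage.* Let $G\models M_1$. The label $W$ stays absent. Suppose that $o$ satisfies Good in $q_2(G)$. By $S_0$, the conditions in Good apply to all cells. So each cell has one odd letter in $G$ and one even letter $b$ in $q_2(G)$, and $b$ comes from a $g_b$-loop.

Every $r$-path from a cell consists of cells and can be extended, which gives (2). Since no cell is $\mathit{Bad}$, the odd and even words along such a path of $L$ nodes are adjacent.

For (3), take two cells that are joined by a $w$-edge and both start a path with even word $\beta$. The odd words of these paths are adjacent to $\beta$ and differ in phase. Hence one of them, say $\alpha$, satisfies $\beta\prec\alpha$.

The first cell of that path has $V$. By (1), one of its $v$-successors starts a path with odd word $\alpha$. The even word $\beta'$ of this path is adjacent to $\alpha$, and by Good it differs in phase from $\beta$. Therefore $\alpha\prec\beta'$, and $\mathrm{Some}\,\mathrm{Row}_{\beta'}$ holds at $o$.

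*Third stage.* Let $G\models M_2$ and suppose that $q_3(G)$ violates $s_k$. Then $o$ satisfies Good and $\mathrm{Some}\,\mathrm{Row}_{\gamma_k}$ in $G$, and every cell that is a $\mathit{hub}$-successor of $o$ has a $w$-loop. Thus $\mathrm{Some}\,\mathrm{Row}_\beta$ implies the premise of (3). Applying (2) once and (3) repeatedly yields a chain excluded by Lemma 10(2). ∎

**Proposition 14.** If $k\in I_1$, then $s_k$ has no certificate in any invariant language.

*Proof.* Take the words $\rho_j$ of Lemma 10(3). We build graphs $G_0,G_1,G_2$ on the same nodes. Apart from $o$, they use no identifier from the finite sets $D$ of the supposed certificate.

The nodes are $o$, a spare node, and cells $(i,j,c)$ with $0\le i\le m$, $j\in\mathbb Z_p$ and $c\in\{0,1\}$. The spare node is not a cell. It starts with all odd letters and a loop for each edge label, so that every rule body has a match. Of the words $\rho_j$ and $\rho_{j+1}$, one is odd and one is even. We call them the *odd row* and the *even row* of $(i,j,c)$.

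In $G_0$, the cell $(i,j,c)$ carries letter $i$ of its odd row. It has the following edges:

- a $\mathit{hub}$-edge from $o$ and an $r$-edge to $(\min(i+1,m),j,c)$;
- for each even $b$, a $g_b$-edge that is a loop if $b$ is letter $i$ of its even row, and otherwise leads to $(i,j,1-c)$;
- $v$-edges to all cells whose even row has the *same* phase as its own, itself included;
- $w$-edges to all cells whose odd row has a *different* phase from its own.

Then $G_0\models S$, and $q_1$ sets $V$ on all cells.

Obtain $G_1$ from $q_1(G_0)$ by letting the $v$-edges between cells join even rows of *different* phases instead. Group the cells by $i$ and by the index of their odd row, leaving the other two nodes as singletons. Each class of cells has four members of one colour, two for each even phase.

In both graphs, every cell has two $v$-edges to and two from each class of cells. It has one outgoing and one incoming $g_b$-edge, both within its class. Its numbers of $r$-, $w$- and $\mathit{hub}$-edges depend only on the classes involved. So $G_1$ is fractionally isomorphic to $q_1(G_0)$.

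In $q_2(G_1)$, the cell $(i,j,c)$ has letter $i$ of its even row and no other letter. No cell is $\mathit{Bad}$, because $r$-paths read aligned factors of $\rho_j$ and $\rho_{j+1}$.

Obtain $G_2$ from $q_2(G_1)$ by letting the $w$-edges between cells join odd rows of the *same* phase instead. Now group the cells by $i$ and by the index of their even row. Each class has one colour, since the odd letters have been removed. The same count, with $v$ and $w$ exchanged, shows that $G_2$ is fractionally isomorphic to $q_2(G_1)$.

A certificate would thus give $G_1\models M_1$, then $G_2\models M_2$, and then $q_3(G_2)\models s_k$. But in $q_3(G_2)$ the node $o$ satisfies Good, every cell has $W$, and $(0,0,0)$ satisfies $\mathrm{Row}_{\gamma_k}$. ∎

We next turn to cumulative pipelines.

**Proposition 15.** Algorithm 1 answers YES if and only if $s$ is certifiable.

*Proof sketch.* Every graph in $\mathcal K_t$ satisfies the schema $M_t$ of any certificate. If there is no certificate, compactness gives an unrestricted run with bisimilar exchanges. Inner stages erase nothing, so bisimilarity after such a stage refines bisimilarity before it. This lets us choose compatible finite quotients at all interfaces. We then glue copies of each graph until its components are bisimilar to their quotients. Appendix A.3 gives the full proof.

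**Proposition 16.** Certifiability is Tower-hard for cumulative pipelines of annotators and correct shapes.

*Proof sketch.* We encode validity of first-order sentences on finite words, using one interface for each pair of quantifiers. Appendix A.4 gives the full proof.

**Proposition 17.** Certifiability is undecidable for a fixed pipeline of two queries in which the first creates edges and the second is an annotator.

This is a direct grid encoding, given in Appendix A.5. The main results now follow.

*Proof of Theorem 8.* By Propositions 13 and 14, the set contains $I_0$ and misses $I_1$, for every language in question. For sProGS it is also recursively enumerable. ∎

*Proof of Theorem 9.* Algorithm 1 is correct by Proposition 15. Its running time is elementary in $b$, and $b$ is bounded by a tower of exponentials of height $O(n)$ over $e$. Proposition 16 gives the lower bound. ∎

## 7 Related Work

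Shape inference for graph-returning queries was introduced for SPARQL in [2] and extended to G-CORE in [1]. Both papers give sound tests for a single query, and [2] observes that its shapes cannot express self-loops, which is the idea behind Example 6. Boneva et al. [5] solve type checking and schema elicitation for single acyclic graph transformations under participation constraints. None of these works asks whether intermediate schemas exist.

A certificate resembles a sequence of interpolants along a program path [17], restricted to a weak language. Restricting the language is known to make the inference of *inductive* invariants undecidable in some settings [18]. Our pipelines have no loops.

The closest results concern the existence of a single interpolant or separator, surveyed in [15]. Artale et al. [13] decide it for description logics with nominals and role inclusions, and Jung and Wolter [14] for the guarded and two-variable fragments. Jung, Kołodziejski and Wolter [22] compute interpolants for hybrid modal logics. Undecidability is known with two equivalence relations [16] and with counting [21]. Theorem 8 needs neither feature. In our setting the existence of one intermediate schema is decidable, and undecidability comes from asking for two consecutive ones. We know of no earlier result of this kind.

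Several of our tools are borrowed. Recording the types that occur in a bisimulation class is the mosaic method of [13, 14], which we nest along the pipeline. Those papers also use a loop on one side of a bisimulation to synchronise structures on the other. Our gluing construction follows the model theory of unary negation [6]. The node $o$ is a spy point [20], and grids built from commuting relations are familiar from products of modal logics [19].

## 8 Conclusion

For pipelines of filters, correctness of a shape is decidable at every length. The existence of intermediate sProGS schemas is decidable at length two and undecidable at length three. It is decidable at every length, though not in elementary time, when the inner stages only add new labels.

Several questions remain. We do not know the exact complexity for two stages, or whether Theorem 8 holds for shapes without identifiers. In addition, [1] suggests passing description-logic axioms with auxiliary names between stages. Our results do not cover such interfaces, which could remember the labels that a query removes.

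## Appendix A: Proofs

### A.1 Unary Negation (Lemmas 3 and 4)

*Proof of Lemma 3.* Read the pattern as a positive quantifier-free formula $\Gamma(\bar x)$. An input element $u$ is kept if and only if $\exists\bar x\,(\Gamma\wedge y=u)$ holds for some bound template variable $y$. Each template component sets, drops or copies a given label or key-value pair. Its presence at $u$ in the result is therefore a disjunction of such formulas, each conjoined with true, false or the old atom. This proves the second claim.

For the first claim, we build two kinds of formula by induction on a constraint $\phi$:

- a UN formula $\phi^*(u)$ that tells whether a kept element $u$ satisfies $\phi$ in the result;
- for each template variable $y$, a Boolean combination $\phi^y(\bar x)$ of one-variable UN formulas that tells whether the element given to $y$ by the match $\bar x$ satisfies $\phi$.

For bound $y$, put $\phi^y=\phi^*(y)$. Atoms at kept elements were handled above, and they have fixed truth values at fresh elements. The Boolean cases are immediate. The endpoints of a kept edge are its old endpoints, and those of a fresh edge are given by template variables.

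For $\exists^{\rightarrow}\phi$ at a kept node $u$, take the disjunction of $\exists\bar x\,(\Gamma\wedge y=u\wedge\phi^z)$ over the template edges $z$ with a bound source $y$. At a fresh node $y$, take the disjunction of $\phi^z$ over the template edges $z$ leaving $y$. This suffices because all edges at a fresh node come from the match that created it. Incoming edges are symmetric.

Finally, $\langle c,\phi\rangle$ is violated if and only if $\exists\bar x\,(\Gamma\wedge(c\wedge\neg\phi)^y)$ holds for some $y$ of the right sort. Here a key $c$ is read as $\exists c.\top$. Pushing negations down to the one-variable formulas gives UN formulas throughout. ∎

*Proof of Lemma 4.* The guarded negation fragment allows negation in the form $\alpha\wedge\neg\varphi$, where the atom or equality $\alpha$ contains all free variables of $\varphi$. With constants, it has the finite model property and its satisfiability problem is in 2ExpTime ([7]; [8, Theorem 2.2]).

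In this proof, colours include the additional unary predicates. Merge edges that have the same colour, source and target. The merging map is a homomorphism with a homomorphic section through any chosen element. By induction on the nesting of negations, it preserves and reflects UN formulas with at most one free variable. We may thus represent graphs on their nodes alone, with a binary relation $E_c$ for each edge colour $c$.

Split each quantifier into a case for nodes and a case for each edge colour. Replace an edge variable of colour $c$ by a pair $x,y$ with $E_c(x,y)$. This atom guards any negation in which the edge variable was free.

It remains to make identifiers unique. For a node identifier, require that every node carrying it equals a constant. For an edge identifier, require that at most one $E_c$ carrying it is nonempty and that all its pairs equal a pair of constants. Also forbid two identifiers on one element. These conditions use only guarded negation, and the whole translation is elementary. ∎

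### A.2 Legal Pairs (Lemma 10)

*Proof.* Take a deterministic Turing machine with a one-way infinite tape. Position $0$ holds a symbol $\#$ that the head never visits and that occurs nowhere else. The machine keeps its input $k$ and runs program $k$ on $k$ to the right of it. On result $1$ it erases its workspace from right to left and returns to its initial configuration. On any other result it halts.

Write configurations as infinite words, with the state attached to the scanned letter. We arrange that a plain blank is followed only by plain blanks. A partial function $F$ gives letter $i\ge1$ of the next configuration from letters $i-1,i,i+1$ of the current one. It is undefined when the middle letter carries the halting state.

Declare $(abc,a'b'c')$ legal if

- $b'=F(a,b,c)$;
- $a=\#$ implies $a'=\#$;
- $b$ is blank whenever $a$ is.

Attach phases to the letters and also require property (1) of legal pairs. Let $\gamma_k$ be the initial configuration up to and including its first blank, in phase $0$.

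Consider an infinite chain in $\Delta^L$ whose first word extends $\gamma_k$. The rule for blanks makes $\rho_0$ agree with the initial configuration on positions $0,\dots,L-2$. Inductively, $\rho_j$ agrees with configuration $j$ on positions $0,\dots,L-2-j$. If $k\in I_0$ and $L$ is large, some $\rho_j$ contains the halting state at an inner position and has no successor. This proves (2).

If $k\in I_1$, the run is periodic and uses bounded space. Four periods of it give (3). ∎

### A.3 The Decision Procedure (Proposition 15)

Graphs in this subsection are unrestricted, and shapes use only identifiers in $D$.

Let $X$ be a connected graph and $\tau$ a function on its nodes. Put $\tau[u]=\{\tau(u')\mid u'\in X,\ u'\sim u\}$. A *filtration of $X$ for $\tau$* is a function $h$ on the nodes that is constant on bisimulation classes and such that $h(u)$ determines the colour of $u$ and the set $\tau[u]$.

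The graph $X/h$ has the values of $h$ as nodes. Its edges are the triples $(h(u),c,h(u'))$ that arise from edges of colour $c$ from $u$ to $u'$. Filtrations have the following property.

> $(\star)$ If an edge $\varepsilon$ of $X/h$ leaves (enters) $h(u)$, it is the image of an edge that leaves (enters) some $u'$ with $h(u')=h(u)$ and $\tau(u')=\tau(u)$.

Indeed, $\varepsilon$ is the image of an edge at some $u''$ with $h(u'')=h(u)$. Since $\tau(u)\in\tau[u]=\tau[u'']$, there is $u'\sim u''$ with $\tau(u')=\tau(u)$. The matching edge at $u'$ has the same image.

**Lemma 18 (Gluing).** Let $\psi$ be a UN sentence, $f$ a filter or the identity, and $A\models\psi$. There is a function $\tau_A$ on the nodes of $A$, whose number of values is elementary in the sizes of $\psi$, $f$, $D$ and the vocabulary, with the following property.

Let $\mathcal Y$ be a set of components of $f(A)$, each with a filtration $h_Y$ for $\tau_A$. Then there is $A'\models\psi$ such that the disjoint union of the graphs $Y/h_Y$ is bisimilar to a union of components of $f(A')$. If $\mathcal Y$ contains all components of $f(A)$, this union is all of $f(A')$.

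*Proof.* Consider $\psi$ and the formulas that define $f$. Expand $A$ by a unary predicate for each negated subformula with a free variable. Replace the maximal negated subformulas by these predicates, or by their truth values if they are sentences. Every subformula then becomes a disjunction of *systems*, that is, existentially quantified conjunctions of atoms. Let $\nu$ bound their numbers of unknowns. From now on, systems have at most $\nu$ unknowns.

The *core* of $A$ consists of the elements with identifiers in $D$ and the endpoints of the edges among them. For a core node $u$, put $\tau_A(u)=u$. For any other node, let $\tau_A(u)$ be the set of systems, with parameters from the core and one further parameter, that are solvable when that parameter is $u$. The number of values is elementary.

Build $A'$ as a tree of copies of the expanded $A$, all sharing the core. Consider a copy $B$ and non-core nodes $u,u'$ of one $Y\in\mathcal Y$ that agree in $h_Y$ and $\tau_A$. For each such choice, attach a new copy and identify its node $u'$ with the node $u$ of $B$. Treat the new copies in the same way. Identified nodes agree on all predicates, and identifiers in $D$ remain unique.

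*A system that has its parameters in a copy $B$ and is solvable in $A'$ is solvable in $B$.* A solution lies in a finite subtree of copies containing $B$. Let $B'\ne B$ be a leaf of this subtree, with neighbour $B''$. Then $B'$ meets the rest of the subtree only in the core and in one node $x$, which lies in $B''$.

Consider the unknowns whose values lie in $B'$ outside this intersection. All atoms involving them hold inside $B'$, and they form a system with parameters in the core and $x$. Since $x$ has the same value of $\tau_A$ in both copies, these unknowns can be given values in $B''$ instead. Removing leaves in this way proves the claim.

By induction on the nesting of negations, the added predicates keep their meaning in $A'$, and each subformula with parameters in a copy has the same truth value in $A'$ as in that copy. Thus $A'\models\psi$, and $f(A')$ is the union of the copies of $f(A)$ with their colours.

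The identifications respect membership in each $Y\in\mathcal Y$ and the values of $h_Y$. The copies of these $Y$ therefore form a union of components of $f(A')$, and the maps $h_Y$ send it homomorphically onto the union of the $Y/h_Y$.

It remains to check the back condition. Let $\varepsilon$ be an edge at $h_Y(u)$, and take $u'$ from $(\star)$. If $u$ is in the core, then $u'=u$. Otherwise a copy of $u'$ has been glued to every copy of $u$. In both cases every copy of $u$ has an edge in the required direction with image $\varepsilon$. So the homomorphism is a bisimulation. ∎

Let $e$ bound the number of colours and the number of values in Lemma 18 for the following pairs $(\psi,f)$:

- $(S,q_1)$;
- $(\mathrm{No}(\Lambda_t),q_t)$ for $1<t<n$;
- $(\neg\mathrm{pre}(q_n,s),\mathrm{id})$.

Put $T_0=S$. Let $T_t$ be the set of shapes $s'$ such that $M\models_{q_t}\{s'\}$ for some finite $M\subseteq T_{t-1}$. If $s\in T_n$, choosing these finite sets backwards gives a certificate.

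**Lemma 19 (Nested Filtration).** Let $1\le t<n$, and let $X$ be a marked component of an $\omega$-saturated model of $T_t$. Let $\tau$ take at most $k$ values on its nodes, where $b_t(k)\le b$. Then $X$ has a filtration $h$ for $\tau$ with at most $b_t(k)$ values and with $X/h\in\mathcal N_t$.

*Proof.* We use induction on $t$. Choose a marked $x\in X$ and a target $c$ that selects it. If $x$ satisfies $\phi$, then $\langle c,\neg\phi\rangle\notin T_t$. So every finite subset of $T_{t-1}$ has a model whose image under $q_t$ contains an element satisfying $\phi$.

Since $q_t$ is a filter, Lemma 3 and compactness give an $\omega$-saturated $A\models T_{t-1}$ such that an element of $q_t(A)$ satisfies the same constraints as $x$. The graph $q_t(A)$ is definable in $A$, so it is $\omega$-saturated too. Hence $X$ is bisimilar to a component $Y$ of $q_t(A)$.

Take $\tau_A$ from Lemma 18 for $f=q_t$, with $\psi=S$ if $t=1$ and $\psi=\mathrm{No}(\Lambda_t)$ otherwise. In the second case $A\models\psi$, because $\mathrm{No}(\Lambda_t)\subseteq T_{t-1}$ in a cumulative pipeline.

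On each component of $q_t(A)$, let $\mu(u)$ consist of the colour of $u$ and $\tau_A[u]$. On $Y$, also include $\tau[x']$ for a node $x'\in X$ with $x'\sim u$. On each component, $\mu$ is a filtration for $\tau_A$ with at most $k'=e\cdot2^{e+k}$ values.

*Case $t=1$.* Put $h=\mu$ on $Y$. Lemma 18 with $\mathcal Y=\{Y\}$ gives $Y/h\in\mathcal N_1$.

*Case $t>1$.* Write $Z^-$ for a graph $Z$ with the labels $\Lambda_t$ erased. Since $q_t(A)$ is nonempty, $A=q_t(A)^-$. We define a filtration $h_Z$ on each component $Z$ of $q_t(A)$.

If $Z^-$ is unmarked, put $h_Z=\mu$. Otherwise, apply the induction hypothesis to the component $Z^-$ of $A$ and the function $\mu$. It gives a filtration $g$ of $Z^-$ for $\mu$ with at most $b_{t-1}(k')$ values and with $Z^-/g\in\mathcal N_{t-1}$. Put $h_Z=(\mu,g)$.

Nodes that are bisimilar in $Z$ are bisimilar in $Z^-$. So $h_Z$ is a filtration of $Z$ for $\tau_A$, with at most $b_t(k)$ values. The projection from $(Z/h_Z)^-$ onto $Z^-/g$ is a homomorphism. Property $(\star)$ for $g$ and $\mu$ is exactly its back condition, so these two graphs are bisimilar.

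Apply Lemma 18 to all components. The resulting $A'$ has no label from $\Lambda_t$ and $q_t(A')$ is nonempty, so $A'=q_t(A')^-$. Every marked component of $A'$ is therefore bisimilar to some $(Z/h_Z)^-$ with $Z^-$ marked, and hence to a member of $\mathcal N_{t-1}$. Thus $A'\in\mathcal K_{t-1}$. With $h=h_Y$, we obtain $Y/h\in\mathcal N_t$.

In both cases, transfer $h$ from $Y$ to $X$ along $\sim$. By the choice of $\mu$ on $Y$, this gives a filtration of $X$ for $\tau$, and $X/h=Y/h$. ∎

*Proof of Proposition 15.* Suppose that there is a certificate, and put $M_0=S$. We show by induction that every graph in $\mathcal K_t$ satisfies $M_t$. For $t\ge1$, an element selected by a target is marked. It is therefore bisimilar to an element of some $q_t(A)$ with $A\in\mathcal K_{t-1}$. That graph satisfies $M_t$, since $\models_{q_t}$ extends to unrestricted graphs. It follows that all of $\mathcal K_{n-1}$ satisfies $\mathrm{pre}(q_n,s)$, and the answer is YES.

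Suppose that there is no certificate. Then $s\notin T_n$. By compactness, $T_{n-1}$ has an $\omega$-saturated model $A$ that satisfies $\psi=\neg\mathrm{pre}(q_n,s)$. Take $\tau_A$ from Lemma 18 for $\psi$ and the identity.

On marked components, use the filtrations of Lemma 19 with $k=e$. On the others, use the colour of $u$ together with $\tau_A[u]$. Lemma 18 then gives a model of $\psi$ in $\mathcal K_{n-1}$, and the answer is NO. ∎

### A.4 The Lower Bound (Proposition 16)

*Proof.* It is Tower-hard to decide whether a first-order sentence with order and letter predicates holds in all nonempty finite words [11, 12], and Tower is closed under complement. Write such a sentence over an alphabet $\Sigma$ as

$$\theta=\exists y_1\forall x_2\exists y_2\cdots\forall x_m\exists y_m\,\chi$$

with $\chi$ quantifier-free. We construct a shape that is certifiable if and only if $\theta$ is not valid.

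Decorate the positions of words with bits $X_t,Y_t$ for $1\le t\le m$. A decorated word is *faulty* if its last position has $X_1$ and one of the following fails:

- each $Y_t$ occurs exactly once, and each $X_t$ at most once;
- if all $X_t$ occur, then $\chi$ holds at the positions given by the bits.

A deterministic automaton of elementary size accepts the faulty words.

*The pipeline.* It consists of annotators $q_1,\dots,q_{m+1}$. For $1\le t\le m$, the query $q_t$ has the rule $V_t\leftarrow\mathrm{loop}(v_t)$, and $q_{t+1}$ has the rules $\ell\leftarrow\mathrm{loop}(g_\ell)$ for $\ell\in\{X_t,Y_t\}$. The last query also has such a rule for each state $\ell$ of the automaton.

The input schema forbids all heads. It requires each cell to have a $\mathit{hub}$-edge from $o$, exactly one letter, and an $r$-successor with each letter. All $r$-successors of cells must be cells.

The shape is $s=\langle o,\neg\zeta\rangle$. The constraint $\zeta$ includes $\mathrm{Some}(\mathit{Start}\wedge a)$ for each $a\in\Sigma$. Using All, it also requires of every cell that

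- it has every $V_t$, and each $v_t$-successor differs from it in the bit $X_t$;
- it has exactly one state, which is not accepting;
- if it has $\mathit{Start}$, its state results from the initial state by reading its decorated letter;
- the state of each $r$-successor results from its state by reading that successor's decorated letter.

The shape is correct, because in a real run a cell with $V_1$ is its own $v_1$-successor.

*If $s$ is not certifiable, then $\theta$ is valid.* By Proposition 15 there is $G_m\in\mathcal K_m$ such that $o$ satisfies $\zeta$ in $q_{m+1}(G_m)$. Let $H$ be the component of $o$ in that graph. Let $H_t$ be $H$ with the heads of $q_{t+1},\dots,q_{m+1}$ erased. Graphs in $\mathcal K_t$ contain none of these heads.

Unfolding Definition 12 downwards shows that, for $1\le t\le m$, the graph $H_t$ is bisimilar to a component of $q_t(G_{t-1})$ for some $G_{t-1}\in\mathcal K_{t-1}$. It also shows that $H_0$ satisfies the input schema. In $q_t(G_{t-1})$, nodes with $V_t$ have $v_t$-loops. Hence every cell of $H$ has a $v_t$-successor that is bisimilar to it in $H_t$, and exactly one of the two has $X_t$.

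Now take an $r$-path from a $\mathit{Start}$ cell and a position on it. Paths lift along a bisimulation in both directions. So there is an $r$-path from a $\mathit{Start}$ cell that has the same labels in $H_t$ and has $X_t$ at this position. It has the same letters and the same bits $X_i,Y_i$ for $i<t$.

Given a word, choose a path that spells it and make this exchange for $t=1$ at the last position. No path from a $\mathit{Start}$ cell spells a faulty word, so $Y_1$ occurs exactly once. Let $y_1$ be its position. Given $x_2$, exchange the path for $t=2$ at $x_2$ and read off $y_2$. Continue up to $t=m$. The final path is not faulty, so $\chi$ holds. Thus the word satisfies $\theta$.

*If $\theta$ is valid, then $s$ is not certifiable.* Identify the positions of a word with its nonempty prefixes. For $x_1,\dots,x_t\in\Sigma^+$, let $f_t(x_1,\dots,x_t)$ be the value of $y_t$ under fixed Skolem functions for $\theta$ on the word $x_1$. If some argument is not a prefix of $x_1$, let the value be $x_1$.

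We define unrestricted graphs $G_0,\dots,G_m$. Their nodes are $o$, a spare node with a loop for each edge label, and cells $(p,\bar x,c)$ with $p,x_1,\dots,x_m\in\Sigma^+$ and $c\in\{0,1\}$.

Such a cell carries the last letter of $p$, and $\mathit{Start}$ if $|p|=1$. It has a $\mathit{hub}$-edge from $o$ and $r$-edges to all $(pa,\bar x,c)$. Its *intended* labels are all $V_t$, the bit $X_t$ if $p=x_t$, the bit $Y_t$ if $p=f_t(x_1,\dots,x_t)$, and the state reached along the decorated prefixes of $p$. By the choice of the $f_t$, this state is not accepting. The $g_\ell$-edge of the cell is a loop if $\ell$ is intended, and otherwise leads to $(p,\bar x,1-c)$.

In $G_j$, cells carry their intended heads of $q_1,\dots,q_j$, and the spare node carries all these heads. Consider two cells, possibly equal, that agree on $p,x_1,\dots,x_{t-1}$. They are joined by $v_t$-edges in both directions if $t>j$ or if $X_t$ is intended for exactly one of them.

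The graph $G_0$ satisfies the input schema. Agreement on $p,x_1,\dots,x_{t-1}$ induces a bisimulation between $q_t(G_{t-1})$ and $G_t$, for the following reasons:

- Colours, and $v_i$-edges with $i<t$, depend only on these coordinates.
- The $\mathit{hub}$-edges reach all cells, and $r$-edges change only $p$.
- The $g_\ell$-edges and the $v_i$-edges with $i\ge t$ stay within a class. In both graphs, every cell has an incoming and an outgoing edge of each of these kinds.

A certificate would therefore give $G_t\models M_t$ for all $t$, and then $q_{m+1}(G_m)\models s$. But $o$ satisfies $\zeta$ in that graph. ∎

### A.5 Creating Edges (Proposition 17)

*Proof.* We use Lemma 10 again. Cells now carry a pair of letters, and Row reads the first components. The input schema forbids the edge labels $\mathit{diag}$ and $\mathit{Ok}$. It requires of each cell that

- it has a $\mathit{hub}$-edge from $o$ and exactly one pair;
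- it has an $r$-successor and a $v$-successor, and all such successors are cells;
- its second component is the first component of each $v$-successor;
- along every $r$-path of three nodes starting at it, the first and second components form a legal pair.

The first query copies the graph and creates a $\mathit{diag}$-edge from $x$ to $z$ for each path $x\xrightarrow{r}y\xrightarrow{v}z$. The second sets $\mathit{Ok}$ on each $\mathit{diag}$-edge from $x$ to $z$ for which there is a path $x\xrightarrow{v}y\xrightarrow{r}z$. The shape is

$$\langle o,\ \neg(\mathrm{All}\,\neg\exists^{\rightarrow}(\mathit{diag}\wedge\neg\mathit{Ok})\ \wedge\ \mathrm{Some}\,\mathrm{Row}_{\gamma_k})\rangle.$$

Let $k\in I_0$, with $L$ as in Lemma 10(2). Let $M_1$ be the input schema without the prohibition of $\mathit{diag}$, extended by the shapes

$$\langle\mathit{Cell},\ \Diamond_r\Diamond_v\mathrm{Row}_\beta\to\Diamond_{\mathit{diag}}\mathrm{Row}_\beta\rangle\qquad\text{for }1\le|\beta|<L.$$

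The first query establishes $M_1$. Suppose that the second query maps a model of $M_1$ to a graph violating the shape. Then the endpoints of every $\mathit{diag}$-edge leaving a cell are joined by a $v$-edge followed by an $r$-edge.

By induction on $|\beta|\le L$, a cell that starts an $r$-path with second components $\beta$ satisfies $\Diamond_v\mathrm{Row}_\beta$. Starting from a path that extends $\gamma_k$, we obtain a chain excluded by Lemma 10(2). So $M_1$ is a certificate.

Let $k\in I_1$. Take cells $(i,j)$ with $0\le i\le m$ and $j\in\mathbb Z_p$, labelled by the letters at position $i$ of $\rho_j$ and $\rho_{j+1}$. Give each a $\mathit{hub}$-edge from $o$, an $r$-edge to $(\min(i+1,m),j)$ and a $v$-edge to $(i,j+1)$. This graph satisfies the input schema, and $r$ and $v$ commute in it. The final result violates the shape, which is therefore not certifiable. ∎
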